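# FILTERED GRADIENTS AND THE RELAXED ACCUMULATION POINTS OF OPTIMAL CONTROL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Optimal control algorithms often smooth the gradient before using it. Sobolev gradients [6], [9] and Gaussian kernels [4] are familiar examples. Such a filter only changes the scalar product, so the usual descent argument still shows that the filtered gradient tends to zero. Every $L_2$-accumulation point of the controls is therefore stationary, whichever filter is chosen.

Williamson and Polak [12] observed that a bounded sequence of controls need not have an $L_2$-accumulation point. They worked instead with relaxed accumulation points, which always exist. For the unfiltered dual method of centers [8] they proved that all of these are *desirable*, which requires the derivative $\partial H/\partial u$ of the Hamiltonian to vanish on the support of the relaxed control. Their appendix records the consequence that the *mean* of $\partial H/\partial u$ vanishes. The two conditions agree for ordinary controls but not for relaxed ones, and for a filtered method the descent argument gives only the weaker one.

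In this paper we ask which filters retain the stronger condition. As in [12, Section 5], the data are twice continuously differentiable in the state and control, the control values are unconstrained, and we consider $L_\infty$-bounded runs. Let the filter be bounded on $L_\infty$ and multiply the Fourier modes of frequency $j$ by a positive nonincreasing factor $\kappa(j)\le1$. We prove the following.

(a) All accumulation points of all bounded runs are desirable if and only if $\inf\kappa>0$.

(b) Every bounded run has at least one desirable accumulation point if and only if

$$\sum_{l=0}^\infty\frac{\kappa(M^{l+1})}{\kappa(M^l)}=\infty\quad\text{for every integer }M\ge2.\tag{1}$$

Sobolev filters of every order satisfy (1), and Gaussian filters do not. If $\kappa(j)=j^{-(\log\log j)^\theta}$ for large $j$, with $\theta>0$, then (1) holds exactly when $\theta<1$.

(c) For the $H^1$ filter, with derivatives of the data Lipschitz in time and an $H^1$ starting control, the smallest $L_2$ norm of the first $k$ gradients is $O((\log k)^{-1/2})$. This is the exact worst-case order over a class of smooth autonomous problems on which the unfiltered method achieves $O(k^{-1/2})$.

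We also show that filters built from piecewise constant functions give every bounded run a desirable accumulation point, however strongly they smooth.

Later convergence results, such as [5], [10], concern unfiltered methods and obtain strong convergence from additional structure. We know of no earlier treatment of the present question. Our positive results weigh the length of a descent path against the decrease in cost. This idea underlies the compactness conditions of Cerami [3] and Zhong [14]; here it is combined with an estimate of how far a nonlinearity can spread the spectrum of a control. Our examples prescribe the iterates first and construct the cost afterwards, as Cartis, Gould and Toint [2] do in finite dimensions. Dissipative systems that develop ever finer oscillations, or fail to converge, appear in [1], [7]. Tao [11] uses a designed cascade of frequencies for a different purpose.

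Section 2 states the algorithm, and Section 3 contains the positive results. Section 4 gives a general construction of examples, which Section 5 uses to prove sharpness.

## 2. The Filtered Dual Method of Centers

Let $T=[0,1]$, and let $\|\cdot\|$ be the $L_2(T)$ norm. We minimize

$$g_0(\xi,u)=\int_0^1L(x(t),u(t),t)\,dt$$

subject to

$$\dot x=f(x,u,t),\qquad x(0)=\xi,\qquad g_j(\xi,u)\le0,\quad j=1,\dots,p.$$

Here $x(t)\in R^n$, $u(t)\in R^m$, and each constraint $g_j$ is either $h_j(x(1))$ or $h_j(\xi)$. We allow $p=0$.

**Assumption 1:** The functions $f,L,h_j$ and their partial derivatives in $(x,u)$ up to second order are continuous. For each compact $\Omega\subset R^m$, $f$ is Lipschitz in $x$, uniformly on $R^n\times\Omega\times T$.

Put $H_0=L+\lambda^Tf$, and $H_j=\lambda^Tf$ for a terminal constraint. The costates solve $-\dot\lambda_j=\nabla_xH_j$, with $\lambda_0(1)=0$ and $\lambda_j(1)=\nabla h_j(x(1))$. Then $\nabla g_j=(\lambda_j(0),\nabla_uH_j)$. For an initial constraint, $\nabla g_j=(\nabla h_j(\xi),0)$, and we put $H_j=0$. For $\mu$ in the unit simplex of $R^{p+1}$, let

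$$\zeta=\sum_{j=0}^p\mu_j\nabla_\xi g_j,\qquad \Gamma(v,t)=\sum_{j=0}^p\mu_j\nabla_uH_j(x(t),v,\lambda_j(t),t),\qquad\gamma(t)=\Gamma(u(t),t).\tag{2}$$

A *relaxed control* $\mathbf v$ is a measurable family of probability measures $\mathbf v(t)$ on a compact subset of $R^m$ [13]. Its state, costates and cost are obtained by averaging over $\mathbf v(t)$ in the above equations. Thus $\zeta$ and $\Gamma$ remain defined.

**Proposition 1** ([12], Theorems 2, 3 and Lemma 1): Every sequence $(\xi_k,u_k)$ bounded in $R^n\times L_\infty$ has a subsequence for which there is a relaxed pair $(\xi,\mathbf v)$ with the following properties. The states $x_k$ and costates $\lambda_k$ converge uniformly to those of $(\xi,\mathbf v)$. For every continuous $F$ and every interval $I\subset T$,

$$\int_IF(x_k,\lambda_k,u_k,t)\,dt\to\int_I\int F(x,\lambda,v,t)\,d\mathbf v(t)\,dt.$$

Such a pair is called an *accumulation point*.

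**Definition 1:** A feasible relaxed pair is *desirable* if there is a $\mu$ in the simplex such that $\mu_jg_j=0$ for $j\ge1$, $\zeta=0$, and

$$\int_0^1\int|\Gamma(v,t)|^2\,d\mathbf v(t)\,dt=0.\tag{3}$$

It is *desirable in the mean* if the same holds with (3) replaced by $\int\Gamma(v,t)\,d\mathbf v(t)=0$ for almost all $t$.

These correspond to Definition 11 and condition (A6) of [12].

**Definition 2:** Let $1\ge\kappa(0)\ge\kappa(1)\ge\dots>0$. A *filter* is an operator

$$K=\sum_{j\ge0}\kappa(j)(P_j-P_{j-1}),\qquad P_{-1}=0,$$

applied to each component of a control. For a *Fourier filter*, $P_j$ is the orthogonal projection onto the trigonometric polynomials of period 1 and degree at most $j$. For a *Haar filter*, $P_j$ averages over the dyadic intervals of length $2^{-j}$. The *$H^s$ filter*, $s>0$, is the Fourier filter with $\kappa(j)=(1+4\pi^2j^2)^{-s}$.

**Assumption 2:** $K$ is bounded on $L_\infty$.

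This holds for Haar and $H^s$ filters, which preserve positivity, and for all Fourier filters with $\sum\kappa(j)^2<\infty$.

**Algorithm** ($\beta\in(0,1)$ is fixed):

*Step 0:* Select a feasible $(\xi_0,u_0)\in R^n\times L_\infty$. Set $k=0$.

*Step 1:* At $(\xi_k,u_k)$, find a maximizer $\mu^k$ over the simplex in

$$\phi_k=\max_\mu\Big\{\sum_{j=1}^p\mu_jg_j-\tfrac12\big(|\zeta|^2+\langle\gamma,K\gamma\rangle\big)\Big\}.$$

Let $\zeta_k,\Gamma_k,\gamma_k$ be the corresponding quantities (2), and put $D_k=|\zeta_k|^2+\langle\gamma_k,K\gamma_k\rangle$. If $\phi_k=0$, stop.

*Step 2:* Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which $(\xi',u')=(\xi_k-\alpha\zeta_k,\,u_k-\alpha K\gamma_k)$ satisfies

$$\max\{g_0(\xi',u')-g_0(\xi_k,u_k);\ g_j(\xi',u'),\ j=1,\dots,p\}\le\alpha\phi_k/2.$$

*Step 3:* Take this pair as $(\xi_{k+1},u_{k+1})$, increase $k$, and go to Step 1.

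For $K=I$ this is the method of [8]. For $p=0$ it is the filtered gradient method with Armijo steps. A *bounded run* is an infinite sequence of iterates which is bounded in $R^n\times L_\infty$. Assumptions 1 and 2 are in force throughout, and $c,C$ denote positive constants.

**Lemma 1:** For a bounded run, $\sum D_k<\infty$, and every accumulation point is desirable in the mean. An accumulation point is desirable if $\|\gamma_k\|\to0$ along the subsequence defining it. When $p=0$, the converse holds.

**Proof:** By Assumption 2, all trial points in Step 2 lie in a bounded subset of $R^n\times L_\infty$. On this set, Taylor's formula and Gronwall's inequality bound the error in linearizing $g_j$ by $C$ times the squared $R^n\times L_2$ norm of the increment. The direction $d_k=-(\zeta_k,K\gamma_k)$ has squared norm at most $D_k$.

Put $\hat g_0=0$ and $\hat g_j=g_j(\xi_k,u_k)\le0$ for $j\ge1$. Optimality of $\mu^k$ gives

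$$\hat g_j+\langle\nabla g_j,d_k\rangle\le\phi_k-D_k/2,\qquad j=0,\dots,p.$$

Each term of the maximum in Step 2 is thus at most $\alpha(\phi_k-D_k/2)+C\alpha^2D_k$, so $\inf\alpha_k>0$. Since the costs are bounded, $\sum|\phi_k|<\infty$. As $|\phi_k|=\sum_j\mu_j^k|\hat g_j|+D_k/2$, we obtain $\sum D_k<\infty$, $\zeta_k\to0$ and $\mu_j^k\hat g_j\to0$. Moreover, $\|P_N\gamma_k\|^2\le D_k/\kappa(N)$ for every $N$, so $\gamma_k\to0$ weakly.

Refine the given subsequence so that $\mu^k$ converges. By Proposition 1, $\int_I\gamma_k\,dt$ tends to $\int_I\int\Gamma\,d\mathbf v\,dt$ for every interval $I$, and $\|\gamma_k\|^2$ tends to the integral in (3). The assertions follow, since for $p=0$ the only multiplier is $\mu_0=1$. ∎

## 3. Filters Which Preserve the Optimality Condition

Fix a bounded run, and put

$$\omega(j)=\kappa(j)^{-1/2},\qquad\ell_k=\sum_{i<k}\alpha_i\sqrt{D_i}.$$

The next lemma says that a large gradient can escape the filter only after the iterates have travelled far.

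**Lemma 2:** For every $\varepsilon>0$ there are $\eta>0$ and integers $M\ge2$, $N_0\ge1$ with the following property. If $\|\gamma_k\|\ge\varepsilon$, $N\ge N_0$ and $\ell_k\le\eta\,\omega(N+1)$, then

$$\sqrt{D_k}\ge\eta/\omega(N'),$$

where $N'=MN$ for a Fourier filter and $N'=N$ for a Haar filter.

**Proof:** Let $|u_k(t)|\le R$ for all $k$ and almost all $t$, and compose $\Gamma_k(\cdot,t)$ with the projection onto the ball of radius $R$. The $\Gamma_k$ are then uniformly bounded, equicontinuous in $t$, and Lipschitz in $v$ with a common constant $\Lambda$. Put $\eta=\varepsilon/(2\Lambda+3)$.

Extend $\Gamma_k$ periodically in $t$ and mollify in $t$. This gives functions $\tilde\Gamma_k$ that are $\Lambda$-Lipschitz in $v$, periodic and $\Lambda'$-Lipschitz in $t$, and satisfy $\int_0^1\sup_v|\tilde\Gamma_k-\Gamma_k|^2dt\le\eta^2$. The constant $\Lambda'$ does not depend on $k$.

Choose $N_0$ with $\|u_0-P_{N_0}u_0\|\le\eta$. Since $\|(I-P_N)K\gamma_i\|\le\sqrt{D_i}/\omega(N+1)$, we have $\|u_k-P_Nu_k\|\le2\eta$. Hence $\tilde\gamma(t)=\tilde\Gamma_k(P_Nu_k(t),t)$ satisfies $\|\gamma_k-\tilde\gamma\|\le(2\Lambda+1)\eta$.

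For a Fourier filter, $\|\tilde\gamma'\|\le2\pi N\Lambda R+\Lambda'$, and so

$$\|\tilde\gamma-P_{MN}\tilde\gamma\|\le\frac{\|\tilde\gamma'\|}{2\pi MN}\le\eta$$

if $M$ is large. For a Haar filter, $P_Nu_k$ is constant on each dyadic interval of length $2^{-N}$, so $\|\tilde\gamma-P_N\tilde\gamma\|\le2^{-N}\Lambda'\le\eta$ if $N_0$ is large.

In both cases $\|P_{N'}\gamma_k\|\ge\varepsilon-(2\Lambda+2)\eta=\eta$, and therefore $D_k\ge\kappa(N')\eta^2$. ∎

**Lemma 3:** Let $y_l>0$ be nondecreasing and unbounded. If $\sum(y_l-y_{l-1})/y_{l+1}<\infty$, then $\sum y_l/y_{l+1}<\infty$.

**Proof:** With $\rho_l=y_l/y_{l+1}$, the terms of the given series are $a_l=\rho_l(1-\rho_{l-1})$. For large $l$, $\rho_{l-1}\le1/2$ implies $\rho_l\le2a_l\le1/2$. Hence either $\rho_l\le2a_l$ for all large $l$, as required, or $\rho_l>1/2$ for all large $l$. In the second case $\sum(1-\rho_l)<\infty$, so $\prod\rho_l>0$ and $y_l$ is bounded, a contradiction. ∎

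**Theorem 1:** Consider a bounded run.

(i) If $\inf\kappa>0$, every accumulation point is desirable.

(ii) If $K$ is a Fourier filter satisfying (1), then $\liminf\|\gamma_k\|=0$, and some accumulation point is desirable.

(iii) Let $K$ be any Haar filter, or a Fourier filter with $\inf_j\kappa(2j)/\kappa(j)>0$. Then $\|\gamma_k\|\to0$ along a set of indices of density one, and every accumulation point of this subsequence is desirable.

**Proof:** If $\inf\kappa>0$, then $\|\gamma_k\|^2\le CD_k\to0$, and all assertions follow from Lemma 1. We may therefore assume that $\omega$ is unbounded.

(ii) Suppose that $\|\gamma_k\|\ge\varepsilon>0$ for all large $k$, and apply Lemma 2. If $\ell_k$ were bounded, a single $N$ would serve for all $k$, contradicting $D_k\to0$. Thus $\ell_k\to\infty$.

Put $y_l=\omega(M^l)$, and define a nonincreasing function by $F(s)=\eta/y_{l+1}$ for $\eta y_{l-1}<s\le\eta y_l$. Lemma 2 with $N=M^l$ gives $\sqrt{D_k}\ge F(\ell_k)$ for large $k$. Hence

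$$\alpha_kD_k=(\ell_{k+1}-\ell_k)\sqrt{D_k}\ge\int_{\ell_k}^{\ell_{k+1}}F(s)\,ds.$$

Summation yields $\sum(y_l-y_{l-1})/y_{l+1}<\infty$. By Lemma 3, $\sum(y_l/y_{l+1})^2<\infty$, which contradicts (1). Now apply Lemma 1.

(iii) Suppose that $\|\gamma_k\|\ge\varepsilon$, and take the least $N\ge N_0$ with $\ell_k\le\eta\,\omega(N+1)$. Then $\omega(N)\le\max\{\omega(N_0),\ell_k/\eta\}$, and by hypothesis $\omega(N')\le C\omega(N)$. Since $\ell_k^2\le k\sum_iD_i$, Lemma 2 gives $D_k\ge c/k$ for $k\ge1$.

The sum of $1/k$ over these indices is thus finite, so they have density zero. A diagonal argument in $\varepsilon$ and Lemma 1 complete the proof. ∎

**Theorem 2:** Let $K$ be the $H^1$ filter and let $u_0\in H^1(T)$. Suppose that $\partial f/\partial u$ and $\partial L/\partial u$ are Lipschitz in $t$ on compact sets. Then a bounded run satisfies

$$\min_{i<k}\|\gamma_i\|\le C(\log k)^{-1/2},\qquad k\ge2.$$

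The constant depends only on bounds for $\|u_0'\|$, $\sum D_i$, $\sup_i\|\gamma_i\|_\infty$ and the Lipschitz constants of the $\Gamma_i$ in $(v,t)$, with $v$ in a ball containing the control values.

**Proof:** We have $\|u_i'\|\le\|u_0'\|+\ell_i$, and so $\|\gamma_i'\|\le C(1+\ell_i)$. Write $\gamma_i$ as a periodic $H^1$ function plus $(\gamma_i(1)-\gamma_i(0))t$. This gives

$$\|\gamma_i-P_N\gamma_i\|\le C(1+\ell_i)/N+C/\sqrt N.$$

Suppose that $0<\varepsilon\le1$ and $\|\gamma_i\|\ge\varepsilon$ for all $i<k$. Put $a_i=1+\varepsilon\ell_i$. The right side above is at most $\varepsilon/2$ for some $N\le Ca_i/\varepsilon^2$. Hence $\sqrt{D_i}\ge c\varepsilon^3/a_i$, and

$$\alpha_iD_i=\frac{a_{i+1}-a_i}{\varepsilon}\sqrt{D_i}\ge c\varepsilon^2\log\frac{a_{i+1}}{a_i}.$$

Summing gives $a_k\le e^{C/\varepsilon^2}$. Consequently $k\varepsilon^6e^{-2C/\varepsilon^2}\le C\sum D_i$, so $\log k\le C/\varepsilon^2$. Since the $\|\gamma_i\|$ are bounded, the result follows. ∎

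## 4. Problems with Prescribed Iterates

From now on $K$ is a Fourier filter. Our examples have $n=1$, $f\equiv0$, $p=0$ and $L=L(x,u)$. Thus $x(t)\equiv\xi$, and

$$\zeta=\int_0^1L_x(\xi,u(t))\,dt,\qquad\gamma(t)=\nabla_uL(\xi,u(t)).$$

The initial state, which the algorithm also updates, will serve as a clock.

We identify $R^{2d}$ with $\mathbb C^d$ and put $e_N(t)=\exp(2\pi\sqrt{-1}\,Nt)$, so that $Ke_N=\kappa(N)e_N$ for $N\ge0$. For smooth functions of a parameter $\sigma$, we write $F\prec G$ if $|F^{(j)}|\le C_jG$ for every $j\ge0$. These constants are always independent of the intervals $I$ and indices $l$ that occur below.

**Definition 3:** A *schedule* on $[\sigma_*,\infty)$ consists of a real polynomial $W$ on $\mathbb C^d$, a function $\nu\ge1$ with $\nu\prec\nu$, and a curve of controls $U(\sigma)$, subject to the following condition. There is a finite set $\mathcal S$ of polynomials in $(u,\bar u)$ such that, for each interval $I$ of length 2 and each component $i$, one can find $N\ge0$, $S\in\mathcal S$ and real functions $a,b\prec1$ with

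$$U^i(\sigma)=a(\sigma)e_N,\qquad\nabla_iW(U(\sigma))=b(\sigma)e_N,\qquad S(U(\sigma))=e_N\qquad(\sigma\in I).\tag{4}$$

The functions $\rho=-a'/(\kappa(N)\nu)-b$ are the *defects* of the schedule.

Here $\nu$ will be the number of iterations per unit of $\sigma$. The defects vanish when $U'=-\nu K\nabla W(U)$. The last identity in (4) lets us compensate for them without making $L$ depend on $t$.

**Lemma 4:** Given a schedule, let $\Delta,\delta$ be positive functions with $\Delta$ bounded, $\Delta\prec\Delta$ and $\delta\prec\delta$. Suppose that $1/\nu\prec\delta$ and that $\rho\prec\delta$ for all defects. Let $\xi(\sigma)$ be a primitive of $\Delta$. Then there are smooth functions $\Phi(x)$ and $V(x,u)$, defined for $x=\xi(\sigma)$ with $\sigma\ge\sigma_*+1$, such that:

(i) $V$ is a polynomial of bounded degree in $u$. At $x=\xi(\sigma)$, the $j$th derivatives of its coefficients ($j\ge0$) and of $\Phi$ ($j\ge1$) are $O(\delta\Delta^{-j})$. The constants depend only on $\mathcal S$, $d$ and the constants in the hypotheses.

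(ii) Let $L=W+V+\Phi$, let $\sigma_0>\sigma_*+1$, and define $\sigma_k$ by $\int_{\sigma_k}^{\sigma_{k+1}}\nu=1$. Then $(\xi_k,u_k)=(\xi(\sigma_k),U(\sigma_k))$ satisfies

$$\xi_{k+1}=\xi_k-\zeta_k,\qquad u_{k+1}=u_k-K\gamma_k.$$

**Proof:** For $0\le\theta\le1$, define $s_\theta=s_\theta(\sigma)$ by $\int_\sigma^{s_\theta}\nu=\theta$. This is the flow of the vector field $1/\nu$, which satisfies $1/\nu\prec1/\nu$. Hence $0\le s_\theta-\sigma\le1$ and $s_\theta-\sigma\prec1/\nu$, uniformly in $\theta$.

Fix $I$ and $i$ as in (4). For $\sigma$ in the left half of $I$, put

$$E(\sigma)=-\frac{a(s_1)-a(\sigma)}{\kappa(N)}-b(\sigma)=\int_0^1\big[\rho(s_\theta)+b(s_\theta)-b(\sigma)\big]\,d\theta.$$

The integral shows that $E\prec\delta$. Define

$$V_{I,i}(\sigma,u)=E(\sigma)\Big[\operatorname{Re}\big(\overline{u^i}S(u)\big)-\tfrac12a(\sigma)|S(u)|^2\Big].$$

The derivative of the bracket in a direction $v$ is

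$$\operatorname{Re}\big(\overline{v^i}S\big)+\operatorname{Re}\big(\overline{(u^i-aS)}\,dS[v]\big).$$

At $u=U(\sigma)(t)$ the second term vanishes by (4). Thus $\nabla_uV_{I,i}$ has $i$th component $Ee_N$ there, and all its other components are zero.

Take the intervals $I=[\sigma_*+j/2,\sigma_*+j/2+2]$, $j\ge0$. Let $\chi_I\prec1$ be a partition of unity on $[\sigma_*+1,\infty)$, with $\chi_I$ supported in the left half of $I$. Put $V(\xi(\sigma),u)=\sum_{I,i}\chi_I(\sigma)V_{I,i}(\sigma,u)$. Then

$$K\nabla_u(W+V)(\xi(\sigma),U(\sigma))=U(\sigma)-U(s_1),$$

which is the second equation in (ii). The first is obtained by defining

$$\Phi'(\xi(\sigma))=\xi(\sigma)-\xi(s_1)-\int_0^1V_x(\xi(\sigma),U(\sigma)(t))\,dt.$$

As functions of $\sigma$, the coefficients of $V$ are $\prec\delta$. The $\sigma$-derivatives of $U$ are bounded uniformly in $t$, and $\xi(s_1)-\xi(\sigma)=\int_0^1(\Delta/\nu)(s_\theta)\,d\theta\prec\Delta\delta$. Hence $\Phi'(\xi(\sigma))\prec\delta/\Delta$. Repeated application of $d/dx=\Delta^{-1}d/d\sigma$ gives (i). ∎

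**Corollary 1:** Let $r\ge2$ be an integer. Suppose that $1/\nu$ and all defects of a schedule are

$$\prec\sum_j\delta_je^{-|\sigma-\hat\sigma_j|},\qquad\text{where }\delta_j>0\text{ and }\sum_j\delta_j^{1/(r+1)}<\infty.\tag{5}$$

Suppose also that the Hessian of $W$ has norm at most $1/2$ on a ball containing the values of $U$. Then there is an $L(x,u)$, polynomial in $u$ with coefficients in $C^r(R)$, for which the algorithm has a bounded run $u_k=U(\sigma_k)$, with $\sigma_k$ as in Lemma 4. Moreover, $\sigma_{k+1}-\sigma_k\to0$ and $\gamma_k-\nabla W(u_k)\to0$ uniformly.

**Proof:** Apply Lemma 4 with

$$\Delta(\sigma)=\sum_j\delta_j^{1/(r+1)}\operatorname{sech}\frac{\sigma-\hat\sigma_j}{r+1},\qquad\delta=\Delta^{r+1}.$$

Here $\Delta\prec\Delta$, and $\delta$ dominates the sum in (5). The function $\Delta$ is integrable and tends to zero, so $\xi(\sigma)$ increases to a finite limit $\xi_\infty$.

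Normalize $\Phi$ by $\Phi(\xi_\infty)=0$. By (i), $\Phi$ and the coefficients of $V$ tend to zero at $\xi_\infty$, together with their first $r$ derivatives. Their extensions by zero to $x\ge\xi_\infty$ are therefore $C^r$. Choose $\sigma_0$ so large that the Hessian of $L$ has norm at most 1 for $x\ge\xi(\sigma_0)$ and $u$ in the ball. Cut off $V$ and $\Phi$ smoothly to the left of $\xi(\sigma_0)$.

A unit step now lowers the cost by at least $D_k/2$, while Step 2 asks for $D_k/4$. Thus $\alpha_k=1$. The algorithm never stops, because $\zeta_k\ne0$. The last assertions follow from $\delta\to0$. ∎

## 5. Frequency Cascades and Sharpness

Let $N_1=1$, $N_2=2$, $N_{l+1}=N_l+N_{l-1}$, and write $\kappa_l=\kappa(N_l)$. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Given an integer $Q\ge3$ and times $\tau_l$ with $\tau_{l+1}-\tau_l\ge8$, put

$$A_l(\sigma)=\chi(\sigma-\tau_l)-\chi(\sigma-\tau_{l+2}-3),\qquad z^i(\sigma)=\sum_{l\equiv i\ (\mathrm{mod}\ Q)}A_l(\sigma)e_{N_l}\tag{6}$$

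for $i=0,\dots,Q-1$. Only large $l$ and $\sigma$ matter, so finitely many terms may be omitted.

Every interval $I$ of length 2 lies in some $[\tau_l+1,\tau_{l+1}+3]$. There $A_{l-1}=A_l=1$, so two of the $z^i$ equal $e_{N_{l-1}}$ and $e_{N_l}$. The Fibonacci recursion can be run both forward and backward. Hence $N_{l'}$ is an integer combination of $N_{l-1}$ and $N_l$, with coefficients depending only on $l'-l$.

For fixed $M$ and bounded $|l'-l|$, it follows that $e_{N_{l'}}$ and $e_{MN_{l'}}$ are monomials in these two components and their conjugates, drawn from a finite list. This list, together with the constant 1, is the set $\mathcal S$ in every schedule below.

Our first schedule attaches a companion $w^i$ to each $z^i$. Let $Q\ge4$, let $M\ge1$ be an integer, let $0<\eta\le1$, and let $\nu\ge1$ be an increasing exponential function. Put

$$W=\eta\sum_i\operatorname{Re}\big(\overline{w^i}(z^i)^M\big),\qquad w^i(\sigma)=\sum_{l\equiv i\ (\mathrm{mod}\ Q)}B_l(\sigma)e_{MN_l},\tag{7}$$

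$$B_l(\sigma)=-\eta\,\kappa(MN_l)\big(1-\chi(\sigma-\tau_{l+Q-1})\big)\int_{\tau_l}^\sigma\nu A_l^M.$$

**Lemma 5:** If $\eta\,\kappa(MN_l)\nu(\tau_{l+2})$ is bounded in $l$, then (6), (7) define a schedule $U=(z,w)$. Its defects are sums of terms of three kinds:

1. terms $\prec1/(\kappa_l\nu(\tau_l))$, supported within distance 4 of $\tau_l$ or $\tau_{l+2}$;
2. terms $\prec\eta^2\kappa(MN_l)\min\{\nu(\sigma),\nu(\tau_{l+2})\}$, supported in $[\tau_l,\tau_{l+Q}]$, and vanishing for $\sigma\ge\tau_{l+2}+4$ if $M\ge2$;
3. terms $\prec\eta\,\nu(\tau_{l+2})/\nu(\tau_{l+Q-1})$, supported within distance 1 of $\tau_{l+Q-1}$.

The iterates of Lemma 4 satisfy $\|\gamma_k\|\ge\eta$ for every $k$.

**Proof:** Since $\nu$ is exponential, $B_l\prec\eta\,\kappa(MN_l)\min\{\nu(\sigma),\nu(\tau_{l+2})\}$. On an interval of length 2, at most one index $l$ contributes to the pair $(z^i,w^i)$. For this index,

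$$\nabla_{z^i}W=\eta MB_lA_l^{M-1}e_{N_l},\qquad\nabla_{w^i}W=\eta A_l^Me_{MN_l}.$$

Thus (4) holds. The defect of $z^i$ is $-A_l'/(\kappa_l\nu)-\eta MB_lA_l^{M-1}$, which gives the first two kinds. The defect of $w^i$ is $-\eta\,\chi'(\sigma-\tau_{l+Q-1})\,\nu(\sigma)^{-1}\int_{\tau_l}^\sigma\nu A_l^M$, which gives the third.

On $[\sigma_k,\sigma_{k+1}]$ some $A_l$ equals 1, so $B_l$ decreases by exactly $\eta\,\kappa(MN_l)$. The corresponding component of $\gamma_k=K^{-1}(u_k-u_{k+1})$ is therefore $\eta e_{MN_l}$. ∎

**Proposition 2:** Suppose that (1) fails, and let $r\ge2$ be an integer. Then there are an $m$ and an $L(x,u)$, polynomial in $u\in R^m$ with $C^r$ coefficients, for which some bounded run satisfies $\inf_k\|\gamma_k\|>0$.

**Proof:** Choose $M_0\ge2$ for which $R_j=\kappa(M_0^{j+1})/\kappa(M_0^j)$ is summable. Choose $q\ge1$ with $N_{l+q}\ge M_0^{r+2}N_l$ for all $l$, and put $\varepsilon_l=\kappa_{l+q}/\kappa_l$. If $j$ is the least integer with $M_0^j\ge N_l$, then

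$$\varepsilon_l\le R_j\cdots R_{j+r}\le(R_j+\dots+R_{j+r})^{r+1}.$$

Each $j$ arises from boundedly many $l$, so $\sum\varepsilon_l^{1/(r+1)}<\infty$.

In Lemma 5 take

$$\nu=e^\sigma,\qquad\tau_l=-\frac1q\sum_{j=q}^{2q-1}\log\kappa_{l+j},\qquad M=2^{3q+2},\qquad Q=2q+3.$$

Then $\tau_{l+1}-\tau_l=-q^{-1}\log\varepsilon_{l+q}\to\infty$. Also $1/\kappa_{l+q}\le\nu(\tau_l)\le1/\kappa_{l+2q}$ and $MN_l\ge N_{l+3q+2}$. Consequently,

$$\frac1{\kappa_l\nu(\tau_l)}\le\varepsilon_l,\qquad\kappa(MN_l)\nu(\tau_{l+2})\le\varepsilon_{l+2q+2},\qquad\frac{\nu(\tau_{l+2})}{\nu(\tau_{l+Q-1})}\le\varepsilon_{l+2q+2}.$$

In particular, the terms of the second kind are $\prec\varepsilon_{l+2q+2}e^{-|\sigma-\tau_{l+2}|}$. All three kinds, and $1/\nu=e^{-\sigma}$, thus satisfy (5).

The values of $U$ lie in a ball independent of $\eta$. For small $\eta$, Corollary 1 applies, and Lemma 5 gives $\|\gamma_k\|\ge\eta$. ∎

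**Remark:** For a Gaussian filter, $\kappa(j)=e^{-cj^2}$, both $\tau_l$ and $-\log\varepsilon_l$ are comparable to $N_l^2$. The defects are then $\prec e^{-c'\sigma}$ for some $c'\in(0,1)$. Using $\delta=e^{-c'\sigma}$ and $\Delta=\sigma^{-2}$ in the proof of Corollary 1 makes $L$ infinitely differentiable.

The next example switches the coupling on only for short periods, which are too brief for a high frequency to respond.

**Proposition 3:** Suppose that $\kappa(j)\to0$, and let $r\ge2$ be an integer. Then there is an $L(x,u)$, polynomial in $u\in R^{10}$ with $C^r$ coefficients, for which some bounded run satisfies $\limsup\|\gamma_k\|>0$.

**Proof:** Choose an infinite set $J$ of multiples of 3 with $\sum_{l\in J}\kappa_l^{1/(2r+2)}<\infty$. Put $d_l=8+\log(2^l/\kappa_l)$, $\tau_1=0$ and $\tau_{l+1}=\tau_l+2d_{l+1}$. Let $\hat\tau_l$ be the midpoint of $[\tau_l,\tau_{l+1}]$, and define

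$$\frac1{\nu(\sigma)}=\sum_{l\in J}\kappa_l^{1/2}\operatorname{sech}(\sigma-\hat\tau_l).$$

Then $\nu\prec\nu$ and $\nu\to\infty$. Every midpoint is at distance at least $d_l$ from $\tau_l$. Therefore

$$1/\nu(\tau_l)\le C2^{-l}\kappa_l\quad\text{for all }l,\qquad\kappa_l\nu(\hat\tau_l)\le\kappa_l^{1/2}\quad\text{for }l\in J.\tag{8}$$

Use (6) with $Q=3$, add two components $y,w$, and put $W=\eta\operatorname{Re}(\bar w\,y\,z^0)$ with $0<\eta\le1$. For a smooth real $\psi\not\equiv0$ supported in $[-1,1]$, let

$$y(\sigma)=\sum_{l\in J}\frac{\nu(\hat\tau_l)}{\nu(\sigma)}\psi'(\sigma-\hat\tau_l)\,e_0,\qquad w(\sigma)=-\eta\sum_{l\in J}\kappa_l\nu(\hat\tau_l)\psi(\sigma-\hat\tau_l)\,e_{N_l}.$$

The gradients of $W$ in $w$, $y$ and $z^0$ are $\eta yz^0$, $\eta w\overline{z^0}$ and $\eta w\bar y$. Within distance 3 of $\hat\tau_l$, $l\in J$, we have $z^0=e_{N_l}$, so (4) holds.

The defect of $w$ is zero. By (8), the terms $A_l'/(\kappa_l\nu)$ are $\prec2^{-l}$, and they are supported within distance 4 of $\tau_l$ or $\tau_{l+2}$. The remaining terms in the defects are supported within distance 1 of some $\hat\tau_l$, $l\in J$, where they are $\prec1/\nu+\kappa_l^{1/2}$. Thus (5) holds, and Corollary 1 applies for small $\eta$.

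Since $\sigma_{k+1}-\sigma_k\to0$, the norm $\eta|y(\sigma_k)|$ of $\nabla_wW(u_k)$ stays away from zero along a subsequence. So does $\|\gamma_k\|$. ∎

We can now state the classification.

**Theorem 3:** Let $K$ be a Fourier filter satisfying Assumption 2, and consider all problems satisfying Assumption 1.

(a) Every accumulation point of every bounded run is desirable if and only if $\inf\kappa>0$.

(b) Every bounded run has a desirable accumulation point if and only if (1) holds.

For any fixed finite $r\ge2$, both statements remain true if one admits only unconstrained problems with $f\equiv0$ and with $L$ independent of $t$, polynomial in $u$, and of class $C^r$.

**Proof:** Sufficiency is Theorem 1. Necessity follows from Propositions 2 and 3 and the converse in Lemma 1. ∎

Finally, we show that the logarithm in Theorem 2 is unavoidable. Let $\mathcal C$ be the class of problems and starting points with $n=1$, $m=16$, $f\equiv0$, $p=0$ and $\|u_0'\|\le1$, where $L(x,u)$ is infinitely differentiable, takes values in $[0,1]$, and has Hessian of norm at most 1. On this class $\alpha_i=1$ and $\sum D_i\le2$. The unfiltered method therefore gives $\min_{i<k}\|\gamma_i\|\le\sqrt{2/k}$.

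**Theorem 4:** For the $H^1$ filter there are absolute constants $c,C>0$ such that, for all large $k$,

$$c(\log k)^{-1/2}\le\sup_{\mathcal C}\ \min_{i<k}\|\gamma_i\|\le C(\log k)^{-1/2}.$$

**Proof:** On $\mathcal C$ we have $|\nabla L|\le\sqrt2$, and the $\Gamma_i$ are globally 1-Lipschitz. The proof of Theorem 2 therefore gives the upper bound, without any assumption of boundedness.

For the lower bound, let $G=(1+\sqrt5)/2$. In Lemma 5 take $M=1$, $Q=4$, $\tau_l=8l$ and $\nu=\eta^{-1}G^{\sigma/4}$. Then $\eta\kappa_l\nu(\tau_l)$ lies between two positive absolute constants. Hence $U$ is bounded, and $1/\nu$ and all defects are $\prec\eta$, with constants independent of $\eta$. Apply Lemma 4 with $\Delta=1$, $\delta=\eta$ and $\xi(\sigma)=\sigma$, and fix $\sigma_0\ge\max\{0,\sigma_*+3\}$.

For $X\ge1$, let $\chi_X(x)$ equal 1 near $[\sigma_0,\sigma_0+X]$, vanish outside $[\sigma_0-1,\sigma_0+X+1]$, and have derivatives bounded independently of $X$. Let $\tilde\chi(u)$ be a fixed compactly supported cutoff equal to 1 near a ball containing the values of $U$. Put

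$$L_X(x,u)=\chi_X(x)\tilde\chi(u)\big(W(u)+V(x,u)\big)+\int_{\sigma_0}^x\chi_X\Phi'.$$

The Hessian of $L_X$ is $O(\eta)$, uniformly in $X$. Fix $\eta$ so that its norm is at most 1. The oscillation of $L_X$ is at most $C_0X$ for some constant $C_0$.

Started at $(\sigma_0,U(\sigma_0))$, the algorithm follows the iterates of Lemma 4, with $\|\gamma_i\|\ge\eta$, as long as $\sigma_i\le\sigma_0+X$. The number of such indices is at least $\int_{\sigma_0}^{\sigma_0+X}\nu\ge G^{(X-1)/4}$.

Take $X=1+4\log_Gk$ and $\varepsilon=(C_0X)^{-1/2}$. Replace $L_X$ by $\varepsilon^2\big(L_X(x/\varepsilon,u/\varepsilon)-\inf L_X\big)$, and multiply the starting point by $\varepsilon$. For large $k$ the result belongs to $\mathcal C$. All iterates and gradients are multiplied by $\varepsilon$, so $\min_{i<k}\|\gamma_i\|\ge\varepsilon\eta\ge c(\log k)^{-1/2}$. ∎

## Conclusion

The choice of filter does not affect the optimality condition satisfied by $L_2$-accumulation points, but it does affect the one guaranteed for relaxed accumulation points. On bounded runs, Sobolev and Haar filters retain the condition of Williamson and Polak along a subsequence of density one. A Gaussian filter can lose it at every accumulation point. Among Fourier filters, (1) marks the exact boundary for the existence of a desirable accumulation point.

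Our examples use vector controls, a free initial state and specially chosen starting points, and the problem in Theorem 4 depends on $k$. We have not determined whether the same failures occur with scalar controls or on open sets of starting points.

## References

[1] J. M. Ball, P. J. Holmes, R. D. James, R. L. Pego and P. J. Swart, "On the Dynamics of Fine Structure," J. Nonlinear Sci., vol. 1, pp. 17–70 (1991).

[2] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems," SIAM J. Optim., vol. 20, pp. 2833–2852 (2010).

[3] G. Cerami, "Un criterio di esistenza per i punti critici su varietà illimitate," Istit. Lombardo Accad. Sci. Lett. Rend. A, vol. 112, pp. 332–336 (1978).

[4] Z. Marinho et al., "Functional Gradient Motion Planning in Reproducing Kernel Hilbert Spaces," in Robotics: Science and Systems, 2016.

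[5] C. Natemeyer and D. Wachsmuth, "A Proximal Gradient Method for Control Problems with Nonsmooth and Nonconvex Control Cost," arXiv:2007.11426.

[6] J. W. Neuberger, Sobolev Gradients and Differential Equations, 2nd ed., Springer, 2010.

[7] S. Park and R. L. Pego, "Convergence and Non-convergence in a Nonlocal Gradient Flow," arXiv:2308.04281.

[8] O. Pironneau and E. Polak, "A Dual Method for Optimal Control Problems with Initial and Final Boundary Constraints," SIAM J. Control, vol. 11, pp. 534–549 (1973).

[9] B. Protas, T. R. Bewley and G. Hagen, "A Computational Framework for the Regularization of Adjoint Analysis in Multiscale PDE Systems," J. Comput. Phys., vol. 195, pp. 49–89 (2004).

[10] A. Scagliotti, "A Gradient Flow Equation for Optimal Control Problems with End-point Cost," arXiv:2107.00556.

[11] T. Tao, "Finite Time Blowup for an Averaged Three-Dimensional Navier–Stokes Equation," J. Amer. Math. Soc., vol. 29, pp. 601–674 (2016).

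[12] L. J. Williamson and E. Polak, "Relaxed Controls and the Convergence of Optimal Control Algorithms (Revised)," Memorandum ERL-M424, University of California, Berkeley, 1974.

[13] L. C. Young, Lectures on the Calculus of Variations and Optimal Control Theory, W. B. Saunders, 1969.

[14] C.-K. Zhong, "On Ekeland's Variational Principle and a Minimax Theorem," J. Math. Anal. Appl., vol. 205, pp. 239–250 (1997).
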